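# The Price of a Stable Frequency: Unbounded Entropy from a Noiseless Bell Experiment with Fixed Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill (2003) suggested running a Bell experiment in a few long batches, with the settings fixed within each batch, and requiring the builder of the apparatus to keep the observed frequencies stable. We show that such a requirement can certify an unbounded amount of randomness.

Our experiment uses three EPR pairs per trial, and twenty coin tosses choose the settings for a whole batch of $N$ trials. The referee checks that certain perfect correlations hold in every trial, and that one relative frequency is within $\delta$ of one half. Fix $\gamma>0$, and let $\delta$ be small and $N\ge\delta^{-2}$. Any two non-communicating, finite-dimensional quantum devices whose failure probability is below a constant depending only on $\gamma$ produce at least of the order of $\delta^{-2+\gamma}$ bits of entropy, given quantum side information. The exponent $2$ cannot be improved.

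Consequently, for $N$ large, $O_\gamma(\log(1/\sigma))$ coin tosses certify $N^{1-\gamma}$ bits of smooth min-entropy with error $\sigma$. The protocol is non-adaptive, and honest devices simply repeat one fixed experiment independently. It does not tolerate a constant rate of noise, and the seed needed to convert min-entropy into uniform bits is not counted.

*AMS subject classifications:* 81P45, 81P15, 60E15.

## 1. Introduction

The law of large numbers says that many independent trials give a stable relative frequency. This paper is about the converse. If someone else's apparatus gives a stable frequency, must it have carried out many independent trials?

Classically the answer is no, since a computer can print $0101\ldots$ for ever. For quantum devices in a suitable Bell experiment we shall find that the answer is very nearly yes, even when the settings are never changed during the run.

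The question comes from the end of Section 7 of Gill (2003). Having dealt with trials that are randomised one at a time, Gill considers a cheaper design with forty batches and one pair of settings for each. His opponent must keep the second decimal of every frequency from varying. We ask what it costs to meet such a demand.

For the experiment described below, devices which keep a frequency within $\delta$ of its proper value must produce a string $z$ with
$$H(z\mid E)\ \ge\ (1-\gamma)\,\delta^{-2+\gamma}. \tag{1}$$
Here $E$ is any quantum system held by an outsider, and $\gamma>0$ is as small as we please. The failure probability allowed to the devices depends on $\gamma$, but not on $\delta$ or on the number of trials. So the referee can ask for further decimals without tossing further coins, and each decimal multiplies the certified randomness by nearly a hundred.

Section 2 recalls earlier work. Section 3 describes the experiment and states the two theorems. Section 4 derives some approximate algebra from the perfect correlations. Section 5 shows that, under any bounded number of questions, the devices behave as if the trials were divided into blocks of identical copies. Section 6 uses a change of measure to show that the blocks are small. Section 7 converts small blocks into entropy, and Section 8 discusses what remains open.

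## 2. Batches, copying, and the doubly exponential barrier

Long batches do little for the significance level of a Bell test. If the referee tosses $b$ coins, classical computers can guess them all with probability $2^{-b}$, however long the batches are. Bierhorst (2013) describes further hazards of block designs. The *amount of randomness* certified at a given significance level is another matter.

Colbeck (2006) and Pironio et al. (2010) showed that Bell tests can expand a random seed. Vazirani and Vidick (2012) obtained exponential expansion, using blocks of repeated settings. Coudron and Yuen (2014), and Miller and Shi (2016) together with Chung, Shi and Wu (2014), obtained unbounded expansion. Their protocols are adaptive: the outputs of one group of devices become the settings of another group, which is kept isolated from it.

The work closest to ours is Coudron, Vidick and Yuen (2013). They study non-adaptive protocols, in which all settings are functions of the seed, with honest devices that play the rounds independently. They measure the output by smooth min-entropy, as we do. They achieve exponential expansion and leave open whether more is possible. They also prove that expansion is at most doubly exponential in two cases:

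* when the referee only checks that a perfect game is won in every round;
* when the test is robust to noise.

In both cases the devices cheat by copying the outcome of one trial into many others with the same settings. The same authors pose, as a puzzle, the question of how much randomness is certified by one batch of CHSH trials with fixed settings and a tolerance of one per cent.

Our test falls under neither case, because it combines perfect correlations with a shrinking tolerance. Plain copying inflates the variance of a frequency and is caught. The difficulty is to exclude cleverer copying, in which fluctuations cancel. For example, a device might report every bit together with its complement. We show that cancellation cannot improve the exponent. Hence non-adaptive protocols with independent honest trials admit no bound at all on their expansion.

Several ingredients are borrowed. The square of observables is due to Mermin (1990) and Peres (1990). The use of parities over subsets, with errors independent of the number of qubits, follows Natarajan and Vidick (2017). Letting one measured qubit choose the basis for another is a small instance of the introspection of Natarajan and Wright (2019). Natarajan and Zhang (2023) iterate introspection to obtain very powerful games with questions of constant size, but their honest players make large joint measurements, whereas ours never handle more than three qubits at once. Bounding fluctuations from below by a small change of measure is a familiar device, for which see Chatterjee (2019).

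## 3. The experiment

In each trial Alice and Bob share three pairs of qubits, each in the state $(|00\rangle+|11\rangle)/\sqrt2$. Write $X_a,Y_a,Z_a$ for the Pauli matrices on qubit $a$ of either party, and put $c=(1-Z_3)/2$. We use fifteen observables. Nine form the Mermin–Peres square
$$\begin{matrix}X_1&X_2&X_1X_2\\ Z_2&Z_1&Z_1Z_2\\ X_1Z_2&Z_1X_2&Y_1Y_2.\end{matrix}$$
Each row and column commutes and has product $1$, except that the last column has product $-1$. Three more observables are
$$Z_3,\qquad F=(1-c)+cX_1,\qquad G=c+(1-c)Z_1 .$$
These commute. Measuring them together is a passive switch, in which the third qubit decides whether the first is measured in the $X$ or the $Z$ basis. We call these twelve observables the *core*. The remaining three are
$$X_3,\qquad X_2X_3,\qquad Z_2Z_3 .$$

A *setting* is a set of one, two or three commuting observables from the list. An outcome is one of their joint eigenvalues, with $(-1)^x$ recorded as the bit $x$. No other outcomes can be reported. There are fewer than $2^{10}$ settings, so we can fix a map from ten coin tosses onto the set of settings.

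In a *batch*, Alice and Bob each receive one setting, chosen independently in this way. Without communicating, each reports $N$ outcomes, and hence an $N$-bit string for each observable in the setting. Call a string $z$ *balanced* if its number of ones satisfies $\big||z|-N/2\big|\le\delta N$. The batch *passes* if both of the following hold.

1. Every observable common to the two settings receives the same string on both sides.
2. If Alice's setting is $\{Z_3\}$, her string is balanced.

Honest devices make the stated measurements in $N$ independent trials. All the observables are real symmetric matrices, so the first condition always holds. By Hoeffding's (1963) inequality the second fails with probability at most $2e^{-2N\delta^2}$.

General devices share any state, of any finite dimension, with each other and with an outside system $E$. For each setting they make an arbitrary local measurement that produces all $N$ outcomes. Throughout, $z$ is Alice's string for the setting $\{Z_3\}$, and $H$ is the conditional von Neumann entropy in bits.

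**Theorem 1.** *For every $\gamma\in(0,1)$ there is an $\varepsilon_\gamma>0$ with the following property. Suppose that $\delta\le\varepsilon_\gamma$, that $N\ge\delta^{-2}$, and that the devices fail a batch with probability at most $\varepsilon_\gamma$. Let $m=\lceil\delta^{-2+\gamma}\rceil$, and let $I=(i_1,\dots,i_m)$ be independent uniform elements of $\{1,\dots,N\}$, independent of the devices. Then*
$$H(z_{i_1},\dots,z_{i_m}\mid I,E)\ \ge\ (1-\gamma)m .$$
*In particular, (1) holds.*

The exponent $2$ is best possible. The devices can carry out only $g\le N$ honest trials and report each of them at most $2N/g$ times. Then $z$ has entropy at most $g$, and Hoeffding's inequality bounds the failure probability by $2e^{-g\delta^2}$.

Now run $k$ batches in succession, disclosing the settings of each only when it begins, and accept if all pass. The devices may have arbitrary memory, and may communicate with each other in any way between batches. They send nothing to the holder of $E$, who does learn the settings. Write $H^\sigma_{\min}$ for smooth conditional min-entropy (see Tomamichel, 2016).

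**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $\delta\le\varepsilon_\gamma$, $N\ge\delta^{-2}$, $0<\sigma\le\frac12$ and $k\ge C_\gamma\log(1/\sigma)$. If the devices are accepted with probability at least $\sigma$, then, conditionally on acceptance,*
$$H^\sigma_{\min}(\text{Alice's outcomes}\mid\text{settings},E)\ \ge\ c_\gamma\,k\,\delta^{-2+\gamma}.$$
*Honest devices are rejected with probability at most $2ke^{-2N\delta^2}$.*

Take $\delta=N^{-1/2+\gamma/4}$ with $N$ large. Then $20k$ coin tosses certify at least $c_\gamma kN^{1-\gamma}$ bits, and honest devices are rejected with probability at most $2k\exp(-2N^{\gamma/2})$. The number of tosses needed does not depend on $N$. Its order $\log(1/\sigma)$ is necessary, by the guessing argument of Section 2.

## 4. Commutators

Consider one batch, with failure probability $\varepsilon$. By purification and Naimark dilation we may assume that the joint state of Alice, Bob and $E$ is a unit vector $\psi$, and that all measurements are projective.

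We identify strings with subsets of $[N]=\{1,\dots,N\}$. Thus $S+T$ is the symmetric difference and $S\cdot T$ is the parity of $|S\cap T|$. We write $i$ for $\{i\}$, and $\operatorname{avg}_S$ for the uniform average over subsets.

For an observable $O$ in a setting $s$, let $O^s(S)$ be the operator on Alice's space that equals $(-1)^{S\cdot x}$ when she reports the string $x$ for $O$. It is a self-adjoint unitary, and $O^s(S)O^s(T)=O^s(S+T)$. We omit $s$ when $s=\{O\}$. Bob's operators carry a tilde.

For $O\in s\cap t$, let $\Pi_{s,t,O}$ be the projection onto the event that the two strings for $O$ differ. For every vector $\phi$ and every $S$,
$$\|(O^s(S)-\tilde O^t(S))\phi\|^2\le4\|\Pi_{s,t,O}\phi\|^2,\qquad \operatorname{avg}_S\|(O^s(S)-\tilde O^t(S))\phi\|^2=2\|\Pi_{s,t,O}\phi\|^2. \tag{2}$$
Let $D$ be the sum of all these projections, and $D_0$ the sum over settings contained in the core. Then $\langle\psi,D\psi\rangle\le3\cdot2^{20}\varepsilon$.

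Write $V\equiv V'$ if
$$\|(V-V')\phi\|^2\le C\langle\phi,D\phi\rangle\quad\text{for every vector }\phi .$$
Here $C$ is an absolute constant: it does not depend on the devices, on $N$, or on the subsets appearing in $V$ and $V'$. Define $\equiv_0$ in the same way with $D_0$. Clearly $\equiv_0$ implies $\equiv$. Requiring the bound for every $\phi$ will later allow us to choose subsets adaptively.

A relation between operators of bounded norm on Alice's space can obviously be multiplied on the left by $O^s(S)$. It can also be multiplied on the right, because
$$VO^s(S)\equiv V\tilde O(S)=\tilde O(S)V\equiv\tilde O(S)V'=V'\tilde O(S)\equiv V'O^s(S).$$
So we may calculate with $\equiv$ as with equality, for a bounded number of steps. The same applies to $\equiv_0$ within the core.

By (2), $O^s(S)\equiv\tilde O(S)\equiv O(S)$. Identities that hold exactly within one setting therefore give the following relations, which hold with $\equiv_0$ when only core observables occur.

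* If $O$ and $O'$ commute, then $O(S)O'(T)\equiv O'(T)O(S)$ for all $S,T$.
* If $OO'=\pm O''$ within a setting, then $O(S)O'(S)\equiv(\pm1)^{|S|}O''(S)$.
* With $c_i=(1-Z_3(i))/2$, we have $F(i)\equiv(1-c_i)+c_iX_1(i)$ and $G(i)\equiv c_i+(1-c_i)Z_1(i)$.

Define
$$\kappa_a(S,T)=X_a(T)Z_a(S)X_a(T)Z_a(S),\qquad \kappa=\kappa_1 .$$
For honest devices $\kappa(S,T)=(-1)^{S\cdot T}$. For copying devices $\kappa(i,j)=-1$ exactly when $i$ and $j$ are copies of the same trial.

**Lemma 1.**

(a) *Up to $\equiv$, $\kappa(S,T)$ commutes with every $O^s(S')$. Up to $\equiv_0$, both $\kappa(S,T)$ and $Z_3(S)$ commute with every $O^s(S')$ for which $s$ lies in the core.*

(b) *We have $\kappa(S+S',T)\equiv_0\kappa(S,T)\kappa(S',T)$, $\ \kappa(S,T)\equiv_0\kappa(T,S)$, and $\kappa(i,i)\equiv_0-1$.*

(c) *For $i\ne j$,*
$$(1-\kappa(i,j))\,(1-Z_3(\{i,j\}))\equiv_00,\qquad (1-\kappa(i,j))\,(1-\kappa(\{i,j\},T))\equiv0 .$$

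(d) *We have $Z_3(S)\tilde X_3(T)\equiv X_3(T)Z_3(S)\kappa(S,T)$.*

*Proof.* The observables $X_1X_2$ and $Z_1Z_2$ commute, and so do observables on different qubits. Hence $\kappa_1(S,T)\kappa_2(S,T)\equiv_01$. It follows that $\kappa_1(S,T)$ commutes with $Z_1(S)$ up to $\equiv_0$. But conjugation by $Z_1(S)$ inverts $\kappa_1(S,T)$. Therefore $\kappa_1\equiv_0\kappa_1^{-1}\equiv_0\kappa_2$. In the same way $X_2X_3$ and $Z_2Z_3$ give $\kappa_2\kappa_3\equiv1$, so that $\kappa_3\equiv\kappa$.

For (a), the operators of an observable that leaves qubit 1 alone commute with $\kappa_1$, and those of an observable that leaves qubit 2 alone commute with $\kappa_2$. The five remaining observables are obtained from these by products along the rows and columns of the square. Finally, $Z_3$ commutes with the whole core.

For (b), we have exactly
$$\kappa_a(S,T)Z_a(S)=X_a(T)Z_a(S)X_a(T),\qquad X_a(T)\kappa_a(S,T)=Z_a(S)X_a(T)Z_a(S). \tag{3}$$
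The first right-hand side is multiplicative in $S$, and the second in $T$. By (a), $\kappa$ is multiplicative in each argument up to $\equiv_0$.

Next express $(Y_1Y_2)(S)$ through the last row of the square and through the last column. With all arguments equal to $S$, this gives
$$X_1Z_1\,Z_2X_2\equiv_0(-1)^{|S|}X_1Z_1\,X_2Z_2 .$$
Hence $\kappa(S,S)\equiv_0(-1)^{|S|}$. Expanding $\kappa(S+T,S+T)$ gives $\kappa(S,T)\kappa(T,S)\equiv_01$, which proves symmetry.

For (c), multiply $F(i)G(j)\equiv_0G(j)F(i)$ by $c_i(1-c_j)$. We obtain
$$c_i(1-c_j)\,X_1(i)Z_1(j)\equiv_0c_i(1-c_j)\,Z_1(j)X_1(i),$$
and so $c_i(1-c_j)(1-\kappa(i,j))\equiv_00$. Add the same relation with $i$ and $j$ exchanged. Since $c_i(1-c_j)+c_j(1-c_i)=\frac12(1-Z_3(\{i,j\}))$, this gives the first assertion. Conjugating it by $X_3(T)$ and using (3), we get
$$(1-\kappa(i,j))\,\big(1-\kappa(\{i,j\},T)Z_3(\{i,j\})\big)\equiv0 .$$
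The first assertion allows us to delete $Z_3(\{i,j\})$ here, which gives the second.

For (d), note that $Z_3(S)\tilde X_3(T)\equiv Z_3(S)X_3(T)=X_3(T)\kappa_3(S,T)Z_3(S)$, and apply (a). ∎

## 5. Why the devices behave like copiers

We prove Theorem 1 by contradiction. If it fails for some $\gamma$, there is a sequence of counterexamples with $\varepsilon\to0$, $\delta\to0$ and $N\ge\delta^{-2}$. From now on all limits refer to this sequence, and "whp" means with probability tending to one.

We subject Alice's system to some imaginary measurements, which are no part of the protocol. A *probe* is a family of unitaries $W(S)$ of one of two kinds:

* the *query* of a set $T$, for which $W(S)=\kappa(S,T)$;
* the *reading*, for which $W(S)=Z_3(S)$.

Put $W_u=\operatorname{avg}_S(-1)^{S\cdot u}W(S)$ for $u\subseteq[N]$. Parseval's identity gives, for any operator $M$,
$$\sum_uW_u^*MW_u=\operatorname{avg}_SW(S)^*MW(S). \tag{4}$$
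Taking $M=1$ shows that the $W_u$ are the Kraus operators of a measurement. The reading is just the measurement of $z$. We denote the answer to the query of $T$ by $u(T)$.

For copying devices, $u(i)$ is the block of copies containing $i$, and $u(T)$ is the union of the blocks that meet $T$ an odd number of times. For general devices we shall not construct such a partition. It is enough that a bounded number of answers obey the same rules.

An *interrogation* applies a bounded number of probes to $\psi$ in succession. The kind of each probe is fixed in advance. The sets queried may depend on auxiliary random choices and on earlier answers.

Let $\omega$ be the record of choices and answers so far, and $\psi_\omega$ the resulting vector, scaled so that $\|\psi_\omega\|^2$ is the probability of $\omega$. For operators which may depend on $\omega$, put $\langle M\rangle=\sum_\omega\langle\psi_\omega,M\psi_\omega\rangle$ and $|V|^2=V^*V$. Write $V\approx V'$ if $\langle|V-V'|^2\rangle\to0$.

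**Lemma 2.** *In any interrogation the following hold.*

(a) *At every stage $\langle D_0\rangle\to0$. Before any reading, also $\langle D\rangle\to0$.*

(b) *If a probe $W$ has given the answer $u$, then at every subsequent stage $W(S)\approx(-1)^{S\cdot u}$, for any $S$ depending on the record.*

(c) *Two consecutive probes, the second of which does not depend on the answer to the first, may be exchanged. The law of the whole record changes by $o(1)$ in total variation.*

*Proof.* For (a), write
$$(O^s(S')-\tilde O^t(S'))W(S)=[O^s(S'),W(S)]+W(S)(O^s(S')-\tilde O^t(S')).$$
By Lemma 1(a) and (2), $W(S)^*D_0W(S)\le CD_0$ for every probe, and $W(S)^*DW(S)\le CD$ for every query. Apply (4) for each record and use induction.

For (b), put $\Gamma=\operatorname{avg}_S|W(S)-(-1)^{S\cdot u}|^2$. By Parseval's identity and Lemma 1(b),
$$\sum_u\operatorname{avg}_S\|(W(S)-(-1)^{S\cdot u})W_u\phi\|^2=\operatorname{avg}_{S,S'}\|(W(S)W(S')-W(S+S'))\phi\|^2\le C\langle\phi,D_0\phi\rangle .$$
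So $\langle\Gamma\rangle\to0$ just after the probe. Any later probe $W'$ commutes with $W$ up to $\equiv_0$, so that $W'(S')^*\Gamma W'(S')\le2\Gamma+CD_0$. By (4), $\langle\Gamma\rangle\to0$ at later stages too.

Finally, $W(S)\equiv_0W(S+S')W(S')$. The triangle inequality and an average over $S'$ give
$$|W(S)-(-1)^{S\cdot u}|^2\le C(\Gamma+D_0)\quad\text{for every }S,$$
which proves (b).

For (c), Parseval's identity gives
$$\sum_{u,u'}\|[W_u,W'_{u'}]\phi\|^2=\operatorname{avg}_{S,S'}\|[W(S),W'(S')]\phi\|^2\le C\langle\phi,D_0\phi\rangle .$$
So the two families $(\psi_\omega)$ are at $\ell^2$ distance $o(1)$. Later probes act isometrically on these families. ∎

**Lemma 3.** *In any interrogation the following hold whp, whenever the answers mentioned have been obtained.*

(i) *We have $S\cdot u(T)=T\cdot u(S)$, $\ u(T+T')=u(T)+u(T')$, and $i\in u(i)$.*

(ii) *We have $u(T\cap B)=u(T)\cap B$ when $B=z$. The same holds when $B$ is the answer to a query, provided that all three queries precede any reading.*

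(iii) *The string $z$ from the first reading is balanced. So is $z+u(T)$, if $T$ was queried before that reading.*

(iv) *If $i$ is queried before any reading, then $|u(i)|\le2\delta N$.*

*Proof.* By Lemma 2(a), the relations $\equiv_0$ hold with $\approx$, even when their arguments depend on the record. So do the relations $\equiv$, before any reading. By Lemma 2(b), we can replace the operators of completed probes in these relations by the corresponding signs, working from right to left in each product. The resulting numerical identities hold whp.

This proves (i) from Lemma 1(b). For additivity, use $\kappa(j,T+T')\equiv_0\kappa(j,T)\kappa(j,T')$, taking $j$ to be the first position, if any, at which additivity fails.

Let $B$ be as in (ii), and suppose that $j$ has also been queried (before any reading, in the second case). Then whp
$$B_i=B_j\quad\text{for all }i\in u(j). \tag{5}$$
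Indeed, on records where (5) fails, take the first offending $i$. The substitution of signs turns the appropriate relation of Lemma 1(c) into $4=0$.

For (ii), stop the interrogation once the answers concerned are known. Append a query of the first position $j$, if any, at which the two sides differ. By (i) and (5), whp
$$u(T\cap B)_j=(T\cap B)\cdot u(j)=B_j\,\big(T\cdot u(j)\big)=B_j\,u(T)_j .$$
So whp there was no such position.

For (iii), Lemma 2(c) moves the reading to the front, where $z$ is balanced whp because the devices pass. For the second statement, consider the stage just before the reading. There Lemmas 1(d) and 2(b) give
$$\tilde X_3(T)Z_3(S)\approx(-1)^{S\cdot u(T)}X_3(T)Z_3(S),$$
uniformly in $S$. Let $P_z$ be the projections of the reading. By Parseval's identity,
$$\sum_{\omega,z}\|\tilde X_3(T)P_z\psi_\omega-X_3(T)P_{z+u(T)}\psi_\omega\|^2\to0 .$$
Since $X_3(T)$ and $\tilde X_3(T)$ are unitary, the laws of $z$ and $z+u(T)$ differ by $o(1)$ in total variation.

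For (iv), stop after the query and append a reading. By (5), $z$ is constant on $u(i)$. Hence $|z+u(i)|$ and $|z|$ differ by exactly $|u(i)|$, and both strings are balanced. ∎

## 6. A change of measure

Lemma 3(iv) says that blocks have size at most $2\delta N$. A variance calculation suggests $\delta^2N$ instead. That calculation is not available to us, since it involves events of probability about $\delta^2$, which may be far smaller than the errors in Lemma 3. We shall instead flip many blocks at once, and hide the flips among others made at random.

**Proposition.** *Let $j$ be uniform on $[N]$, and let it be the only set queried. With $m$ as in Theorem 1, $m|u(j)|/N\to0$ in probability.*

Fix an integer $L\ge8/\gamma$, and put
$$\lambda=\delta^{-1/L},\qquad n_\ell=\lambda^{\ell-1}/\delta,\qquad p_\ell=n_\ell/N\qquad(0\le\ell\le L).$$
Then $\lambda\to\infty$ and $p_\ell\le1/\lambda$. A *$p$-set* is a random subset of $[N]$ containing each point independently with probability $p$. If $T$ is a $p$-set and $V$ is fixed, then
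$$\mathbb E(-1)^{T\cdot V}=(1-2p)^{|V|}. \tag{6}$$

Consider the following statement.

> $(\mathrm A_h)$ For each $\ell=0,\dots,L$, the answer to a single query of a $p_\ell$-set has size at most $\lambda^{\ell-h}N$ whp.

Statement $(\mathrm A_0)$ is trivial. Assume $(\mathrm A_h)$ for some $h\le L-7$, and put $\rho=\sqrt{n_h}/(\lambda N)$. Note that $\delta\sqrt{n_h}\le\lambda^{-4}$. The next two lemmas deduce $(\mathrm A_{h+1})$.

**Lemma 4.** *The answer to a single query of a $\rho$-set $R$ satisfies $|u(R)|\le\lambda\delta N$ whp.*

*Proof.* Fix $\ell$ and write $p=p_\ell$. Let $T$ be a $p$-set, independent of $R$. If $\ell<L$, begin by querying an independent $p_{\ell+1}$-set $T^\circ$, and put $B=u(T^\circ)$. If $\ell=L$, put $B=[N]$ and omit $T^\circ$ throughout. In either case $|B|\le\lambda^{\ell+1-h}N$ whp, which is the same as
$$|B|\rho^2/p\le1/\lambda. \tag{7}$$
Next query $R$ and $T$. We first show that whp
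$$\Big|\sum_{j\in u(R)\cap B}(-1)^{u(T)_j}\Big|\le4\delta N. \tag{8}$$

Continue by querying $R\cap B$ and $T\cap B$. Then read $z$, and query $R\cap B\cap z$ and the two sets
$$T_1=(T\cap B)+(R\cap B\cap z),\qquad T_0=T_1+(R\cap B).$$
Put $U=u(R)\cap B$ and $y=z+(u(T)\cap B)$. By Lemma 3(i) and (ii), whp
$$z+u(T\cap B)=y,\qquad z+u(T_1)=y+(U\cap z),\qquad z+u(T_0)=y+(U\setminus z). \tag{9}$$

The first string in (9) is balanced whp, by Lemma 3(iii). We claim that the other two are as well. Fix $b\in\{0,1\}$. The only answers on which $T_b$ depends are $B$ and $z$. So, by Lemma 2(c), we may study $z+u(T_b)$ in the shorter interrogation that queries $T^\circ$, reads $z$, and queries $T_b$.

Given $T^\circ$, $B$ and $z$, the set $T_b$ contains the points of $B$ independently, each with probability either $p$ or $p+\rho(1-2p)$. The chi-squared divergence of its law from that of $T\cap B$ is at most
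$$\Big(1+\frac{\rho^2(1-2p)^2}{p(1-p)}\Big)^{|B|}-1\ \le\ e^{|B|\rho^2/p}-1 .$$
By (7), we may therefore replace $T_b$ by $T\cap B$ at a cost $o(1)$. This set does not depend on $z$, so its query can be moved in front of the reading. Lemma 3(iii) now proves the claim.

The three strings in (9) being balanced, the two differences
$$|y+(U\setminus z)|-|y|=\sum_{j\in U\setminus z}(-1)^{u(T)_j},\qquad |y|-|y+(U\cap z)|=\sum_{j\in U\cap z}(-1)^{u(T)_j}$$
are each at most $2\delta N$ in absolute value. This proves (8).

Now let $\mathcal A$ be the event $|u(R)|>\lambda\delta N$. Consider a new interrogation, which queries $T^\circ$, $R$ and $T$, and then a uniformly chosen point $j$ of $u(R)$. (If $u(R)$ is empty, take $j=1$.) Averaging over $j$ and using (8),
$$\mathbb E\big[1_{\mathcal A}\,1\{j\in B\}\,(-1)^{u(T)_j}\big]\to0. \tag{10}$$

Put $V=u(j)$ and $a_\ell=(1-2p_\ell)^{|V|}$. By Lemma 3(i), whp $u(T)_j=T\cdot V$ and, if $\ell<L$, $B_j=T^\circ\cdot V$. By Lemma 2(c), we may query $R$ and $j$ first. In that order $T$ and $T^\circ$ are independent of $(u(R),V)$, whose law does not depend on $\ell$. So (6) and (10) give
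$$\mathbb E[1_{\mathcal A}\,a_\ell(1-a_{\ell+1})]\to0\quad(\ell<L),\qquad \mathbb E[1_{\mathcal A}\,a_L]\to0 .$$
Since $a_\ell(1-a_{\ell+1})\ge a_\ell-a_{\ell+1}$, summing over $\ell$ yields $\mathbb E[1_{\mathcal A}\,a_0]\to0$. But by Lemma 3(iv), whp $a_0\ge1-2p_0|V|\ge1-4/\lambda$. Hence $\mathrm P(\mathcal A)\to0$. ∎

**Lemma 5.** *Statement $(\mathrm A_{h+1})$ holds.*

*Proof.* Fix $\ell$, and put $q=\rho/p_\ell$ and $\Lambda=\lambda^{\ell-h-1}N$. Then
$$q\le\delta\sqrt{n_h}\le\lambda^{-4},\qquad q\Lambda=\frac N{\lambda^2\sqrt{n_h}} .$$
Let $T$ be a $p_\ell$-set. Form $R$ by keeping each point of $T$ independently with probability $q$, so that $R$ is a $\rho$-set. Write $\pi_T$ for the law of $R$ given $T$.

Make three queries.

1. Query $T$, with answer $B$.
2. Query a uniformly chosen point $j$ of $B$, with answer $V$. (If $B$ is empty, take $j=1$.)
3. Let $i$ be the first point of $V\cap T$, and query $R'=R\cup\{i\}$, with answer $U$. (If there is no such point, take $R'=R$.)

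Let $\mathcal A$ be the event $|B|>\Lambda$. Let $\mathcal B$ be the event that $\mathcal A$ occurs, $j\in U$, and $|U|\le(\lambda+2)\delta N$. We bound $\mathrm P(\mathcal B)$ from both sides.

On $\mathcal A$, apart from probability $o(1)$, we have $T\cdot V=B_j=1$, so $i$ exists. When it exists, the conditional probability that $R'\cdot V=1$, given $T,B,j,V$, is
$$\tfrac12\big(1+(1-2q)^{|V\cap T|-1}\big)\ge\tfrac12 .$$
Also $U_j=R'\cdot V$ whp. To bound $|U|$, append queries of $R$ and of $R'\setminus R$, which has at most one point. The empty set always receives the empty answer, and the query of $R$ can be moved to the front. So Lemma 4 and Lemma 3(i), (iv) give $|U|\le(\lambda+2)\delta N$ whp. Hence
$$\mathrm P(\mathcal B)\ge\tfrac12\mathrm P(\mathcal A)-o(1).$$

For the upper bound we let Bob make the second query. By (2),
$$\kappa(S,j)\equiv_0\tilde Z_1(S)\tilde X_1(j)\tilde Z_1(S)\tilde X_1(j).$$
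The unitaries on the right define Kraus operators $\tilde W^j_V$ on Bob's space. By Parseval's identity and Lemma 2(a), using them changes $\mathrm P(\mathcal B)$ by $o(1)$. They commute exactly with Alice's Kraus operators $W^{R'}_U$ for the third query.

Whatever $V$ is, the conditional probability of a given value of $R'$ is at most $\pi_T(R')/q$. Let $\psi_{T,B}$ be the vector after the first query. Then, up to $o(1)$,
$$\mathrm P(\mathcal B)\le\sum_{T}\ \sum_{|B|>\Lambda}\frac1{|B|}\sum_{j\in B}\ \sum_{R'}\frac{\pi_T(R')}q\sum_{\substack{U\ni j\\|U|\le(\lambda+2)\delta N}}\ \sum_V\|\tilde W^j_VW^{R'}_U\psi_{T,B}\|^2 .$$
The innermost sum equals $\|W^{R'}_U\psi_{T,B}\|^2$, which does not depend on $j$. Each $U$ contains at most $(\lambda+2)\delta N$ values of $j$. So the whole expression is at most
$$\frac{(\lambda+2)\delta N}{q\Lambda}=(\lambda+2)\lambda^2\delta\sqrt{n_h}\le\frac{\lambda+2}{\lambda^2}\to0 .$$
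Hence $\mathrm P(\mathcal A)\to0$. ∎

*Proof of the Proposition.* By induction $(\mathrm A_{L-6})$ holds. So a $p_{L-7}$-set $T$ satisfies $|u(T)|\le N/\lambda$ whp, and an independent uniform point $j$ lies outside $u(T)$ whp. Query $j$ as well, and exchange the two queries. By Lemma 3(i) and (6),
$$\mathbb E\,(1-2p_{L-7})^{|u(j)|}\to1 .$$
Thus $n_{L-7}|u(j)|/N\to0$ in probability. Finally, $n_{L-7}=\delta^{-2+8/L}\ge m/2$. ∎

## 7. From small blocks to entropy

*Proof of Theorem 1.* Take any $r\le m$, which may vary along our sequence, and write $i=i_r$. By the chain rule it suffices to show that
$$H(z_{i_r}\mid z_{i_1},\dots,z_{i_{r-1}},I,E)\to1, \tag{11}$$
since we may choose $r$ to give the smallest term.

Query $i$. By Lemma 3(i) and the Proposition, whp $u(i)$ contains $i_r$ and none of $i_1,\dots,i_{r-1}$. Let $a$ be uniform on $\{0,1\}^r$, and let $S_a$ be the symmetric difference of those singletons $\{i_l\}$ for which $a_l=1$. Then $S_a\cdot u(i)=a_r$ whp. So, after the query, $\kappa(S_a,i)\approx(-1)^{a_r}$.

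The query acts as an isometry $\phi\mapsto(W_u\phi)_u$. By Parseval's identity and Lemma 1(a), $\sum_u\|[W_u,\kappa(S_a,i)]\psi\|^2=O(\varepsilon)$. The same relation therefore holds for the original state:
$$\mathbb E_{I,a}\|(\kappa(S_a,i)-(-1)^{a_r})\psi\|^2\to0 .$$
By Lemma 1(d),
$$\mathbb E_{I,a}\|\tilde X_3(i)Z_3(S_a)\psi-(-1)^{a_r}X_3(i)Z_3(S_a)\psi\|^2\to0 .$$

Let $Q_y$ be Alice's projection onto the event $(z_{i_1},\dots,z_{i_r})=y$, and let $y'$ be $y$ with its last bit flipped. Parseval's identity in $a$ gives
$$\mathbb E_I\sum_y\|\tilde X_3(i)Q_y\psi-X_3(i)Q_{y'}\psi\|^2\to0 .$$

Now trace out Alice and Bob, so that the two unitaries disappear. If $\tau_y$ is the unnormalised state of $E$ for the outcome $y$, the Cauchy–Schwarz inequality gives $\mathbb E_I\sum_y\|\tau_y-\tau_{y'}\|_1\to0$. So the joint state of $I$, the $r$ bits and $E$ approaches, in trace norm, a state in which the last bit is uniform and independent of the rest.

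The conditional entropy of a bit is uniformly continuous in trace norm, with a modulus independent of the dimension of the conditioning system (Alicki and Fannes, 2004). This proves (11), and contradicts the choice of the sequence. ∎

The bound also measures entanglement. Any decomposition of the state of Alice and Bob into pure states can be produced by a measurement on a purifying $E$. Given its result and $I$, Alice's sampled string still has entropy at least $(1-\gamma)m$. Bob can reproduce it except with probability $2^{20}\varepsilon$. By the inequalities of Fano and Holevo, the entanglement of formation is at least $(1-\gamma-2^{20}\varepsilon)m-1$.

To deal with memory between batches, we use the following special case of the entropy accumulation theorem (Dupuis, Fawzi and Renner, 2020, Theorem 4.4).

> Let $k$ channels act in succession on a finite-dimensional memory, initially entangled with $E$. Channel $\nu$ outputs classical variables $A_\nu$ and $B_\nu$. Suppose that $B_\nu$ is drawn independently of everything earlier, and that $A_\nu$ takes $d$ values and includes a pass/fail bit. Let $f$ be an affine function such that, for each channel and each input state with reference system $E'$, the failure probability $q$ satisfies $H(A_\nu\mid B_\nu,E')\ge f(q)$. Then, conditionally on the event $\Omega$ that all steps pass,
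> $$H^\sigma_{\min}(A_1^k\mid B_1^k,E)\ge kf(0)-2\sqrt k\,\big(\log(1+2d)+\lceil|f'|\rceil\big)\sqrt{1-2\log(\sigma\,\mathrm P(\Omega))}.$$

*Proof of Theorem 2.* For the analysis only, draw a fresh sample $I_\nu$ of $m$ positions for each batch. Let $B_\nu$ consist of the two settings and $I_\nu$. Let $A_\nu$ consist of the pass/fail bit and an $m$-bit string, which is the sample from $z$ if Alice's setting is $\{Z_3\}$ and is zero otherwise. Thus $d=2^{m+1}$. Communication between batches is part of the channels.

Alice's setting is $\{Z_3\}$ with probability at least $2^{-10}$. Put $\eta=2^{-10}(1-\gamma)m$. By Theorem 1, $H(A_\nu\mid B_\nu,E')\ge\eta$ when $q\le\varepsilon_\gamma$, and this entropy is never negative. We may therefore take $f(q)=\eta(1-q/\varepsilon_\gamma)$.

If $\mathrm P(\Omega)\ge\sigma$, the resulting lower bound is at least
$$k\eta-C'_\gamma\,m\sqrt{k\log(1/\sigma)}$$
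for a constant $C'_\gamma$. Both terms are proportional to $m$. So the bound is at least $k\eta/2$ once $k\ge C_\gamma\log(1/\sigma)$, with $C_\gamma$ independent of $m$ and $N$.

On $\Omega$ the pass/fail bits are constant, so $A_1^k$ is a function of Alice's outcomes and $B_1^k$. Smooth min-entropy cannot increase on applying such a function, or on conditioning on the additional variables $I_\nu$ (Tomamichel, 2016, Chapter 6). This proves the entropy bound with $c_\gamma=2^{-11}(1-\gamma)$. The statement about honest devices is a union bound. ∎

## 8. Would polarizers alone suffice?

Both parts of our test are needed. Without the frequency test, the devices can report one trial $N$ times. Without the perfect correlations, they can print a fixed balanced string. Together the two parts force nearly as much randomness as a statistician would have inferred from the standard error by assuming independence.

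The passive switch is what prevents fluctuations from cancelling. It forces copies of a trial to carry the same bit of $z$, which is the content of (5). The proof also relies on different settings having observables in common, and distinct polarizer orientations have none. We therefore do not know whether Theorem 1 holds for the ordinary CHSH experiment. That is the puzzle of Coudron, Vidick and Yuen with a tolerance tending to zero, and it remains open.

We also do not know whether one can take $\gamma=0$ in the exponent. The loss arises because Section 6 uses only a bounded number of scales, each of which contributes its own error. We have not tried to compute $\varepsilon_\gamma$, and the proof would give a very small value.

Finally, the result is one of principle. Honest devices need an error rate per trial that is small compared with $1/(kN)$. Some intolerance of noise is unavoidable, by the doubly exponential bound for robust protocols. That bound does not seem to exclude a noise level which is positive but known exactly, and it would be interesting to settle this case.
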